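# The sharp smoothness threshold for volatility estimation in (auto-)regressive models with a Besov mean

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of $\sigma^2$ in the autoregression $X_{i+1}=b(X_i)+\sigma(X_i)\varepsilon_i$ and in the corresponding mixing regression model, when $b\in\mathcal B_{\alpha,2,\infty}$ is bounded and $\sigma^2\in\mathcal B_{\beta,2,\infty}$, $\beta>1/2$. Comte and Rozenholc (2002) obtained the rate $n^{-2\beta/(2\beta+1)}$ for $\alpha\ge2\beta+1/2$, with sixteen moments. We prove that this rate is attainable if and only if $\alpha>(2\beta+1)/(8\beta+8)$. One estimator attains it in this whole region, without knowledge of $\alpha$ or $\beta$, with four moments and no logarithmic loss. For independent observations and every $\alpha>0$, the minimax risk is of exact order
$$n^{-2\beta/(2\beta+1)}+(n^{-2}\ln n)^{8\alpha\beta/(8\alpha\beta+2\beta+1)}.$$
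The same formula holds for autoregressions and geometrically mixing data, up to the power of the logarithm. Both the threshold and the second exponent differ from those known for Hölder classes.

**Keywords.** Variance estimation, Autoregression, Besov spaces, Minimax rate, Adaptive estimation, Mixing processes.

## 1 Introduction

### 1.1 Presentation of the problem

We observe $n$ consecutive terms of a stationary sequence $(X_i,Y_i)$ such that
$$Y_i=b(X_i)+\sigma(X_i)\varepsilon_i, \tag{1.1}$$
where the noise is centered and has variance one. The autoregression corresponds to $Y_i=X_{i+1}$. The target is $\sigma^2$ on $A=[0,1]$, and errors are measured with either of
$$\|t\|^2=\int_At^2(x)\,dx,\qquad \|t\|_n^2=\frac1n\sum_{i=1}^nt^2(X_i)\mathbf 1_A(X_i).$$

Comte and Rozenholc (2002, Theorem 3.2) proved an oracle inequality for $\sigma^2$ which contains the error of a first estimator of $b$. On Besov balls, it yields the rate $n^{-2\beta/(2\beta+1)}$ when $\alpha\ge2\beta+1/2$ (their Proposition 3.3). Our purpose is to find the exact condition, and the minimax rate when it fails. The answer involves
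$$\alpha^*(\beta)=\frac{2\beta+1}{8\beta+8}<\frac14,\qquad \gamma=\frac{8\alpha\beta}{8\alpha\beta+2\beta+1}. \tag{1.2}$$
Note that $2\gamma>2\beta/(2\beta+1)$ if and only if $\alpha>\alpha^*(\beta)$.

An informal computation explains these numbers. Cut $A$ into $D$ intervals $J$, and also into $K\ge n$ small cells. In a given $J$, about $n^2/(DK)$ cells contain two observations. Their half squared differences estimate $\sigma^2$ with a random error $\tau\approx\sqrt{DK}/n$. The mean adds a bias of order
$$B_{J,K}=D\int_J(b-b_K)^2, \tag{1.3}$$
where $b_K$ is obtained by averaging $b$ over each cell.

For a Hölder mean, $B_{J,K}\lesssim K^{-2\alpha}$ for every $J$. For a Besov mean this holds only on average over $J$, and one interval may have a bias of order $DK^{-2\alpha}$. With the best $K$, that interval contributes $\tau^2/D\approx(Dn^{-8\alpha})^{1/(1+4\alpha)}$ to the risk. Balancing this with the approximation error $D^{-2\beta}$ gives $n^{-2\gamma}$. A logarithm appears because the position of the interval is unknown.

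The distance at which observations are compared should therefore depend on the location. Our procedure starts from an estimator with variance of order $D/n$. It corrects this estimator on each interval, using closer and closer pairs of observations. Finally, it selects $D$ by penalized comparisons.

### 1.2 Some bibliographic remarks

For dependent data, Härdle and Tsybakov (1997) and Fan and Yao (1998) studied local polynomial estimators of the volatility. Hoffmann (1999) obtained adaptive rates in the autoregression up to logarithmic factors. On the present Besov scale, he needs $\alpha,\beta>3/2$ and moments of all orders. Comte and Rozenholc (2002) removed the logarithms under the conditions recalled above.

The influence of a rough mean has mainly been studied for independent data and Hölder classes. With an equispaced design, Hall and Carroll (1989) bounded it by $n^{-4\alpha/(2\alpha+1)}$, and Wang et al. (2008) showed that its exact order is $n^{-4\alpha}$. Cai and Wang (2008) gave an adaptive estimator with a logarithmic loss. They allow some spatial inhomogeneity, restricted so that the order $n^{-4\alpha}$ persists.

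The closest minimax result is that of Shen et al. (2020). With an i.i.d. design and known Hölder exponents, they found the rate
$$n^{-2\beta/(2\beta+1)}+n^{-8\alpha\beta/(4\alpha\beta+2\alpha+\beta)}, \tag{1.4}$$
whose threshold is $\alpha=\beta/(4\beta+2)$. Aronow and Lopatto (2026) and Dobriban et al. (2026) treat a constant variance with a multivariate Hölder mean.

These results do not settle the problem on $\mathcal B_{\alpha,2,\infty}$, which contains discontinuous functions in the critical range. Indeed, we show that (1.4) is unattainable there whenever $\alpha\le\alpha^*(\beta)$. To our knowledge, the exponents (1.2) are new even for independent Gaussian data.

Several of our tools are borrowed. Differences between close design points are used by Müller et al. (2003) and Shen et al. (2020). The product of residuals from two independent fits comes from Newey and Robins (2018). Our correction is a variant of the local rules of Lepski et al. (1997) and Goldenshluger and Nemirovski (1997), applied to the distance within pairs. Selection by pairwise comparisons follows Birgé (2006) and Baraud (2011). In the lower bound, a random mean imitates a variance as in Wang et al. (2008) and Shen et al. (2020). We confine it to one unknown interval, as in the sparse case of Donoho et al. (1996).

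Section 2 gives the assumptions and the procedure. The results are stated in Section 3 and proved in Section 4.

## 2 The estimation procedure

### 2.1 The linear spaces

Fix an integer $r\ge1$. For a power of two $D$, let $\mathcal J_D$ be the partition of $A$ into $D$ equal intervals. Let $S_D$ be the space of piecewise polynomials of degree less than $r$ on $\mathcal J_D$, and $\Pi_D$ the orthogonal projection of $\mathbb L_2(A)$ onto $S_D$. We use the collection
$$\mathcal D=\{D=2^j:\ e^{\sqrt{\ln n}}\le D\le\sqrt n\}.$$
For $J\in\mathcal J_D$, put $|P|_J^2=D\int_JP^2$. Polynomials of degree less than $r$ satisfy $|P|_J\le\sup_J|P|\le r|P|_J$.

Let $s$ be the least power of two with $s\ge2r$. Cut $J$ into $s$ equal intervals. Those of ranks $1,3,\dots,2r-1$ are called the *windows* of $J$. Given a probability measure $\nu_I$ on each window $I$ and real numbers $y_I$, there is a unique polynomial $P$ of degree less than $r$ with $\int P\,d\nu_I=y_I$ for all $I$. It satisfies
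$$\sup_J|P|\le C_r\max_I|y_I|. \tag{2.1}$$
Indeed, for any $P$ we have $\int P\,d\nu_I=P(x_I)$ at some $x_I$ in the closure of $I$. These $r$ points are at mutual distances at least $|J|/s$, so Lagrange's formula gives (2.1). The linear map $P\mapsto(\int P\,d\nu_I)_I$ is thus injective, hence bijective. We call $P$ the *interpolant* of $(\nu_I,y_I)_I$. Below, it is set to zero if some window has no data.

### 2.2 The assumptions

The sequence $(X_i,Y_i)_{i\in\mathbb Z}$ is strictly stationary. Its coefficient of absolute regularity $\eta_k$ is the total variation distance between the joint law of $(X_i,Y_i)_{i\le0}$ and $(X_i,Y_i)_{i\ge k}$ and the product of their laws. We put $\eta_0=1$. Let $\mathcal H_i$ be generated by $X_i$ and $(X_j,Y_j)_{j<i}$.

**A1** $\eta_k\le a_1e^{-a_2k}$ for some $a_1,a_2>0$.

**A2** $\mathbb E(\varepsilon_i|\mathcal H_i)=0$, $\mathbb E(\varepsilon_i^2|\mathcal H_i)=1$ and $\mathbb E(\varepsilon_i^4|\mathcal H_i)\le\kappa$.

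**A3** $|b|\le R$ and $\sigma^2\le R$ on $A$, where $R\ge1$.

**A4** On $A$, the law $\mu$ of $X_1$ has a density with values in $[h_0,h_1]$, where $h_0>0$.

Smoothness is measured by $|f|_{\alpha,2}=\sup_{u>0}u^{-\alpha}w_{\lfloor\alpha\rfloor+1}(f,u)_2$, where $w_k(f,\cdot)_2$ is the modulus of smoothness of order $k$ in $\mathbb L_2(A)$. We use three standard facts (DeVore and Lorentz, 1993). The first two are
$$\|f-\Pi_Df\|\le C|f|_{\beta,2}D^{-\beta}\quad(\beta<r),\qquad \|b-b_K\|\le|b|_{\alpha,2}K^{-\alpha}\quad(\alpha<1). \tag{2.2}$$
The third is that $|f|_{\alpha',2}\le C(\|f\|+|f|_{\alpha,2})$ for $0<\alpha'<\alpha$.

**Comment.** A1, A3 and A4 correspond to the assumptions of Comte and Rozenholc (2002). A2 replaces their i.i.d. innovations with sixteen moments and zero third moment.

### 2.3 First step: a preliminary estimator

Choose an integer $q\ge1$ and a number $\lambda$ such that
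$$\eta_q\le n^{-3},\qquad\lambda\ge\lambda_0\ln n,\qquad \max(q,\lambda)\le\ln^3n. \tag{2.3}$$
Here $\lambda_0$ is a large enough constant, depending on $r$ and A1–A4. The *default choice* $q=\lambda=\lceil\ln^2n\rceil$ involves no unknown quantity and satisfies (2.3) for large $n$. Set
$$m=\lfloor n/(8q)\rfloor,\qquad\Lambda=\lambda/m^2 .$$
Divide the observations with indices $q,2q,\dots,4mq$ into four groups $G_1,\dots,G_4$ of size $m$. The observations with $3n/4<i\le n$ form the *main block*.

Let $K_*$ be the largest power of two not exceeding $m/(q\lambda)$. For $l=1,2$, let $\hat b_l$ equal, on each cell of $\mathcal J_{K_*}$, the average response of the observations of $G_l$ in that cell (zero if there are none).

Fix $D\in\mathcal D$ and $J\in\mathcal J_D$. For each window $I$ of $J$, consider the indices $i$ of the main block with $X_i\in I$. Let $\nu_I$ be the empirical law of these $X_i$, and $y_I$ the average of the products
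$$(Y_i-\hat b_1(X_i))(Y_i-\hat b_2(X_i)).$$
The preliminary estimator $Q_J$ is the interpolant of these data.

### 2.4 Second step: the local correction

The *scales* are the powers of two $K$ with $m\le K\le m^2/(\lambda D)$. Let $K_0$ be the smallest and $K_1$ the largest, and put
$$\tau_K=\sqrt{\Lambda DK}.$$
For large $n$, we have $sD\le K_*\le K_0\le K_1$ and $1/2<\tau_{K_1}^2\le1$.

A cell $F\in\mathcal J_K$ is *active* if it contains at least two design points of $G_3$. In that case, let $(X_F,Y_F)$ and $(X_F',Y_F')$ be the first two such observations, and put $Z_F=(Y_F-Y_F')^2/2$.

For a window $I$, let $N_I$ be the number of active cells in $I$, and $\nu_I$ the empirical law of the corresponding $2N_I$ design points. With these measures, let $U_{J,K}$ and $V_{J,K}$ be the interpolants of the respective values
$$\frac1{N_I}\sum_{F\subset I\text{ active}}Z_F\qquad\text{and}\qquad\frac1{N_I}\sum_{F\subset I\text{ active}}\min\Big(Z_F,\sqrt{N_I/\ln n}\Big).$$

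Given a polynomial $Q$ of degree less than $r$, project it successively, in the norm $|\cdot|_J$, onto the balls
$$\{P:\ |P-V_{J,K}|_J\le4\tau_K\},\qquad K=K_0,2K_0,\dots,K_1 .$$
Denote the result by $\mathcal C_J(Q)$. The estimator $\hat\sigma_D^2\in S_D$ is defined by
$$\hat\sigma_D^2=\mathcal C_J(Q_J)\quad\text{on each }J\in\mathcal J_D. \tag{2.4}$$

### 2.5 Third step: the choice of the dimension

Repeat the construction of $U$, $V$ and $\mathcal C$ with $G_4$ in place of $G_3$. With these new objects, define
$$\check\sigma_D^2=\mathcal C_J(V_{J,K_0})+U_{J,K_0}-V_{J,K_0}\quad\text{on each }J\in\mathcal J_D .$$
For $D,D'\in\mathcal D$, put
$$T(D,D')=\|\hat\sigma^2_D-\check\sigma^2_{D\vee D'}\|^2-\|\hat\sigma^2_{D'}-\check\sigma^2_{D\vee D'}\|^2 .$$
The final estimator is
$$\tilde\sigma^2=\hat\sigma^2_{\hat D},\qquad\hat D\in\arg\min_{D\in\mathcal D}\ \max_{D'\in\mathcal D}\Big\{T(D,D')+\frac{D-D'}n\Big\}. \tag{2.5}$$

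## 3 The theoretical results

All statements hold for $n\ge n_0$. The positive constants $n_0,c,C$ depend only on $r$, the smoothness exponents and the constants in A1–A4. The symbol $\|\cdot\|_\bullet$ stands for either $\|\cdot\|$ or $\|\cdot\|_n$.

### 3.1 Risk bounds

**Theorem 3.1** *Assume A1–A4, (2.3), and $|b|_{\alpha,2}\le R$ for some $0<\alpha<1/4$. Then, for every $D\in\mathcal D$,*
$$\mathbb E\|\hat\sigma_D^2-\sigma^2\|_\bullet^2\le C\Big(\|\sigma^2-\Pi_D\sigma^2\|^2+\frac Dn+M_D\Big),\qquad M_D=(D\Lambda^{4\alpha})^{1/(1+4\alpha)}. \tag{3.1}$$

**Theorem 3.2** *Under the same assumptions,*
$$\mathbb E\|\tilde\sigma^2-\sigma^2\|_\bullet^2\le C\min_{D\in\mathcal D}\Big(\|\sigma^2-\Pi_D\sigma^2\|^2+\frac Dn\Big)+C\Lambda n^{1/(4\alpha)}. \tag{3.2}$$

**Comment.** With the default choice, the last term is of order $n^{-2+1/(4\alpha)}\ln^6n$. It takes the place of the estimation error of $b^2$ in inequality (3.25) of Comte and Rozenholc (2002). The penalty in (2.5) contains no constant to calibrate.

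Let $\mathcal P(\alpha,\beta)$ be the set of models which satisfy A1–A4 with fixed constants, $|b|_{\alpha,2}\le R$ and $|\sigma^2|_{\beta,2}\le R$.

**Proposition 3.1** *Let $\alpha>0$ and $1/2<\beta<r$. Under (2.3), the following bounds hold uniformly over $\mathcal P(\alpha,\beta)$.*

*(i) If $\alpha>\alpha^*(\beta)$, then $\mathbb E\|\tilde\sigma^2-\sigma^2\|_\bullet^2\le Cn^{-2\beta/(2\beta+1)}$.*

*(ii) If $\alpha\le\alpha^*(\beta)$ and $D\asymp\Lambda^{-\gamma/(2\beta)}$, then $\mathbb E\|\hat\sigma_D^2-\sigma^2\|_\bullet^2\le C\Lambda^\gamma$.*

*Proof.* In (i) we may decrease $\alpha$ so that $\alpha^*(\beta)<\alpha<1/4$, at the price of a larger $R$. Then $2-1/(4\alpha)>2\beta/(2\beta+1)$, so the last term of (3.2) is negligible. Take $D\asymp n^{1/(2\beta+1)}$ and use (2.2).

In (ii), both $D^{-2\beta}$ and $M_D$ are of order $\Lambda^\gamma$. Moreover $D\le Cn^{1/(2\beta+1)}$, so $D/n\le CD^{-2\beta}$. Apply (3.1). $\square$

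### 3.2 Optimality

Consider the pairs $(b,\sigma^2)$ with $|b|\le1$, $1/2\le\sigma^2\le1$, $|b|_{\alpha,2}\le R$ and $|\sigma^2|_{\beta,2}\le R$, such that $b=0$ and $\sigma=1$ outside $A$. With i.i.d. $\mathcal N(0,1)$ innovations, they define two experiments:

**(Reg)** the $X_i$ are i.i.d., uniform on $A$ and independent of the noise;

**(AR)** $Y_i=X_{i+1}$, and the Markov chain is stationary.

In (AR), the transition density is at most $1$ and is bounded below on $A$ by a numerical constant, so Doeblin's condition holds. Both experiments therefore satisfy A1–A4 with numerical constants.

**Theorem 3.3** *Let $\alpha>0$ and $\beta>1/2$. In each of the experiments (Reg) and (AR),*
$$\inf_{\hat f}\sup_{(b,\sigma^2)}\mathbb E\|\hat f-\sigma^2\|_\bullet^2\ge c\Big[n^{-2\beta/(2\beta+1)}+\Big(\frac{\ln n}{n^2}\Big)^\gamma\Big],$$
*where the infimum is over all estimators.*

Fix the constants of A1–A4 so that $\mathcal P(\alpha,\beta)$ contains both experiments.

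**Corollary 3.1** *Let $\alpha>0$ and $\beta>1/2$. Let $\mathcal R_n$ be the minimax risk over $\mathcal P(\alpha,\beta)$, over its autoregressions, or over its models with i.i.d. observations. Then*
$$c\Big[n^{-\frac{2\beta}{2\beta+1}}+\Big(\frac{\ln n}{n^2}\Big)^\gamma\Big]\le\mathcal R_n\le C\Big[n^{-\frac{2\beta}{2\beta+1}}+\Big(\frac{\ln^kn}{n^2}\Big)^\gamma\Big],$$
*with $k=1$ in the i.i.d. case and $k=3$ otherwise. In all three cases,*
$$\mathcal R_n=O\big(n^{-2\beta/(2\beta+1)}\big)\iff\alpha>\frac{2\beta+1}{8\beta+8}.$$
*When this condition holds and $\beta<r$, the estimator $\tilde\sigma^2$ with the default choice attains the minimax rate.*

*Proof.* Combine Theorem 3.3 with Proposition 3.1. For the upper bound, take $\lambda=\lambda_0\ln n$, with $q=1$ for independent data and $q$ a large multiple of $\ln n$ otherwise. At $\alpha=\alpha^*(\beta)$, the lower bound exceeds $n^{-2\beta/(2\beta+1)}$ by a factor of order $\ln^\gamma n$. $\square$

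**Comments. 1.** For $\beta=1$, Comte and Rozenholc (2002) require $\alpha\ge5/2$. The exact condition on their classes is $\alpha>3/16$, whereas on Hölder classes it is $\alpha\ge1/6$.

**2.** Two limitations concern the region $\alpha\le\alpha^*(\beta)$. There, our choice of $D$ depends on $(\alpha,\beta)$, and for dependent data we do not determine the power of the logarithm.

## 4 Proofs

For $D\in\mathcal D$, every fixed power of $\ln n$ is $o(D)$, and $D\le\sqrt n$. All $o(\cdot)$ terms are uniform in $D$ and in the model.

### 4.1 Proof of Theorem 3.1

Write $\rho=\sigma^2-\Pi_D\sigma^2$ and $e_J=|\rho|_J$, and let $P_J$ be the restriction of $\Pi_D\sigma^2$ to $J$. The quantities $|\rho|$, $e_J$ and $B_{J,K}$ are bounded by $C$. By (1.3) and (2.2),
$$\frac1D\sum_Je_J^2=\|\rho\|^2,\qquad\frac1D\sum_JB_{J,K}\le R^2K^{-2\alpha}. \tag{4.1}$$

**Reduction to independent groups.** By the truncation, (2.1) and the last projection, $|\hat\sigma^2_D|\le C\sqrt n$ always. An event of probability $O(n^{-2})$ therefore contributes $O(1/n)$ to either risk.

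Let $\mathbb P^*$ be the law under which the $4m$ observations of the groups are i.i.d. and independent of the main block, the latter keeping its law. Separating one observation at a time shows that $\mathbb P^*$ is within $4m\eta_q\le n^{-2}$ of the true law of these data in total variation. So we may bound the $\mathbb L_2$ risk under $\mathbb P^*$.

Let $\bar D=\max\mathcal D$. We use three events.

- $\Omega_1$: each cell of $\mathcal J_{K_*}$ contains at least $cm/K_*$ design points of $G_1$, and likewise of $G_2$.
- $\Omega_2$: each interval of $\mathcal J_{s\bar D}$ contains at least $cn/\bar D$ design points of the main block.
- $\Omega_3$: each interval of $\mathcal J_{\bar D}$ contains at most $Cn/\bar D$ of the points $X_1,\dots,X_n$.

Since $m/K_*\ge\lambda_0\ln n$, Chernoff's bound gives $\mathbb P^*(\Omega_1^c)\le Cn^{-2}$. For the other two events, split the indices into residue classes modulo $q$. Each class is within $(n/q)\eta_q$ of an i.i.d. sample, for which the expected counts are at least $c\sqrt n/q$. Chernoff's bound and a union bound give $\mathbb P(\Omega_2^c)+\mathbb P(\Omega_3^c)\le Cn^{-2}$. Also $\mathbb P^*(\Omega_2)=\mathbb P(\Omega_2)$.

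On $\Omega_3$, we have $\|t\|_n^2\le C\|t\|^2$ for all $t\in S_{\bar D}$. Moreover $\mathbb E\|\rho\|_n^2\le h_1\|\rho\|^2$. Hence every estimator $\hat f\in S_{\bar D}$ bounded by $C\sqrt n$ satisfies
$$\mathbb E\|\hat f-\sigma^2\|_n^2\le C\big(\mathbb E\|\hat f-\sigma^2\|^2+\|\rho\|^2+1/n\big). \tag{4.2}$$
It is thus enough to treat the $\mathbb L_2$ risk.

**The correction.** Let $\bar U_{J,K}$ be the $\mathbb P^*$-conditional expectation of $U_{J,K}$ given the design points of $G_3$.

**Lemma 4.1** *There are a constant $C_1\ge1$ and an event $\Omega_4$ with $\mathbb P^*(\Omega_4^c)\le Cn^{-2}$ on which, for all $D$, $J$, $K$ and all windows $I$ of $J$,*
$$N_I\ge\frac{cm^2}{DK},\qquad|V_{J,K}-\bar U_{J,K}|_J\le\frac{\tau_K}2,\qquad|\bar U_{J,K}-P_J|_J\le C_1(e_J+B_{J,K})+\frac{\tau_K^2}2. \tag{4.3}$$

Call the scale $K$ *bad* for $J$ if $C_1(e_J+B_{J,K})>\tau_K$. This is a deterministic notion. Put
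$$\Delta_J^2=\sum_{K\text{ bad for }J}\tau_K^2 .$$
Work on $\Omega_4$. If $K$ is not bad, then $|V_{J,K}-P_J|_J\le2\tau_K$. The corresponding ball then contains $P_J$. Projection onto it does not increase the distance to $P_J$, and leaves that distance at most $6\tau_K$.

Suppose that $J$ has a bad scale, and let $K$ be the largest. If $K<K_1$, the final distance to $P_J$ is at most $6\tau_{2K}=6\sqrt2\,\tau_K$. If $K=K_1$, it is at most $C$ by (4.3), while $\tau_K^2>1/2$. In both cases,
$$|\mathcal C_J(Q)-P_J|_J\le C\Delta_J\quad\text{for every }Q. \tag{4.4}$$
If $J$ has no bad scale, then
$$|\mathcal C_J(Q)-P_J|_J\le\min\big(|Q-P_J|_J,\,6\tau_{K_0}\big),\qquad\mathcal C_J(V_{J,K_0})=V_{J,K_0}. \tag{4.5}$$
The last equality holds because $|V_{J,K_0}-V_{J,K}|_J\le2\tau_{K_0}+2\tau_K\le4\tau_K$ for all $K$.

Two more lemmas control these bounds.

**Lemma 4.2** *We have $D^{-1}\sum_J\Delta_J^2\le C(\|\rho\|^2+M_D)$. Moreover, for $K\in\{K_*,K_0\}$,*
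$$\frac1D\sum_J\min(B_{J,K},\tau_{K_0})^2\le M_D+o(D/n).$$

**Lemma 4.3** *On $\Omega_1\cap\Omega_2$, we have $|Q_J-P_J|_J\le C(e_J+B_{J,K_*})+\chi_J$, where the variables $\chi_J\ge0$ satisfy*
$$\mathbb E^*\Big[\mathbf 1_{\Omega_1}\frac1D\sum_J\chi_J^2\Big]\le C\frac Dn.$$

By (4.4), (4.5) and Lemma 4.3, on $\Omega_1\cap\Omega_2\cap\Omega_4$,
$$|\mathcal C_J(Q_J)-P_J|_J^2\le C\big(\Delta_J^2+e_J^2+\min(B_{J,K_*},\tau_{K_0})^2+\chi_J^2\big).$$
Average over $J$, take expectations and apply Lemma 4.2. This gives (3.1) in $\mathbb L_2$ under $\mathbb P^*$, and the theorem follows. $\square$

*Proof of Lemma 4.1.* For large $n$ there are at most $n$ triples $(D,K,I)$. It suffices to treat each with failure probability $Cn^{-3}$. Put $N=m^2/(DK)=\lambda/\tau_K^2\ge\lambda$.

We use the negative association of multinomial counts $(n_F)$ (Joag-Dev and Proschan, 1983). It states that if the nonnegative functions $g_F$ are all nondecreasing, or all nonincreasing, then
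$$\mathbb E\prod_Fg_F(n_F)\le\prod_F\mathbb Eg_F(n_F). \tag{4.6}$$

Since $K\ge m$, A4 shows that the probability $p_F$ that $F$ is active lies between $c(m/K)^2$ and $C(m/K)^2$. Hence $p=\sum_{F\subset I}p_F\ge cN$. By (4.6), $\mathbb E^*e^{-N_I}\le e^{-(1-1/e)p}$. Therefore $\mathbb P^*(N_I\le p/2)\le e^{-p/8}\le n^{-3}$ when $\lambda_0$ is large. This proves the first bound.

Given the design, the $Z_F$ are independent and nonnegative, with second moments at most $C$. Truncation at $\sqrt{N_I/\ln n}$ changes their means by at most $C\sqrt{\ln n/N_I}$. By Bernstein's inequality, the truncated average is within $C\sqrt{\ln n/N_I}$ of its own mean, except with probability $2n^{-3}$. By (2.1) and the first bound,
$$|V_{J,K}-\bar U_{J,K}|_J\le C\tau_K\sqrt{\ln n/\lambda}\le\tau_K/2$$
when $\lambda_0$ is large.

For the third bound, the conditional mean of $Z_F$ is
$$\tfrac12\big[\sigma^2(X_F)+\sigma^2(X_F')+(b(X_F)-b(X_F'))^2\big].$$
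So $\bar U_{J,K}-P_J$ interpolates values of modulus at most $N_I^{-1}\sum_{F\subset I}w_F$, where
$$w_F=\tfrac12\big[|\rho(X_F)|+|\rho(X_F')|+(b(X_F)-b(X'_F))^2\big]$$
for active $F$, and $w_F=0$ otherwise. These variables lie in $[0,C_0]$ for a constant $C_0$.

Given only the cell of each observation, the $w_F$ are independent. For active $F$, the conditional mean of $w_F$ is the deterministic number
$$\bar w_F=\mathbb E\big(|\rho(X_1)|\,\big|\,X_1\in F\big)+\operatorname{Var}\big(b(X_1)\,\big|\,X_1\in F\big)\le CK\int_F\big(|\rho|+(b-b_K)^2\big).$$
The inequality $e^x\le1+2x$ on $[0,1]$ and (4.6) give
$$\mathbb E^*\exp\Big(\sum_{F\subset I}\frac{w_F}{C_0}\Big)\le\mathbb E^*\prod_{F\subset I}\Big(1+\frac{2\bar w_F}{C_0}\mathbf 1_{\{n_F\ge2\}}\Big)\le\exp\Big(\frac2{C_0}\sum_{F\subset I}p_F\bar w_F\Big).$$
Except with probability $n^{-3}$, it follows that
$$\sum_{F\subset I}w_F\le CN(e_J+B_{J,K})+3C_0\ln n.$$
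Divide by $N_I\ge cN$ and apply (2.1). Since $(\ln n)/N\le\tau_K^2/\lambda_0$, the third bound holds for large $\lambda_0$. $\square$

*Proof of Lemma 4.2.* Define $t$ by $t^{1+4\alpha}=\Lambda^{2\alpha}D^{1+2\alpha}$. Then
$$M_D=t^2/D,\qquad DK^{-2\alpha}=t^{1+4\alpha}\tau_K^{-4\alpha}. \tag{4.7}$$
If $K$ is bad for $J$, then $2C_1e_J>\tau_K$ or $2C_1B_{J,K}>\tau_K$. As the $\tau_K^2$ form a geometric sequence, scales of the first kind contribute at most $Ce_J^2$ to $\Delta_J^2$.

By (4.1) and (4.7), the number of $J$ for which $K$ is of the second kind is at most $C(t/\tau_K)^{1+4\alpha}$. This number is an integer, so it vanishes unless $\tau_K\le Ct$. Since $\alpha<1/4$, these scales contribute to $D^{-1}\sum_J\Delta_J^2$ at most
$$\frac CD\,t^{1+4\alpha}\sum_{K:\ \tau_K\le Ct}\tau_K^{1-4\alpha}\le C\frac{t^2}D=CM_D .$$

For the second assertion, note that $K\ge K_0/(4q\lambda)$. By (4.1) and (4.7),
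$$\frac1D\sum_J\min(B_{J,K},\tau_{K_0})^2\le R^2\tau_{K_0}K^{-2\alpha}\le Cq\lambda\,M_D^{(1+4\alpha)/2}\Big(\frac{\tau_{K_0}^2}D\Big)^{(1-4\alpha)/2}.$$
Now $\tau_{K_0}^2/D\le2\lambda/m$. By Young's inequality, the right side is at most
$$M_D+C(q\lambda)^{2/(1-4\alpha)}\lambda/m=M_D+o(D/n).\qquad\square$$

*Proof of Lemma 4.3.* Condition on the cells of $\mathcal J_{K_*}$ in which the observations of $G_1$ and $G_2$ fall, and suppose that $\Omega_1$ holds. On each cell $F$, put $b^\mu=\mathbb E(b(X_1)|X_1\in F)$. Write
$$u=b-b^\mu,\qquad d_l=\hat b_l-b^\mu,\qquad g=(u-d_1)(u-d_2).$$
The values $d_l(F)$ are centered and independent over $(l,F)$, with variances at most $CK_*/m$. Also $\int_Fu\,d\mu=0$ and $\int_Fu^2d\mu\le h_1\int_F(b-b_{K_*})^2$.

For $i$ in the main block with $X_i\in A$,
$$(Y_i-\hat b_1(X_i))(Y_i-\hat b_2(X_i))=\sigma^2(X_i)+g(X_i)+\zeta_i,$$
where
$$\zeta_i=\sigma^2(X_i)(\varepsilon_i^2-1)+\sigma(X_i)\varepsilon_i\,(2u-d_1-d_2)(X_i).$$
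Let $n'$ be the size of the main block and $\varphi=\rho+g$. On a window $I$, the value interpolated by $Q_J-P_J$ is
$$n'\int_I(\rho+u^2)\,d\mu+S_{I,1}+S_{I,2}+S_{I,3},$$
divided by the number of main block points in $I$. Here, with sums over the main block,
$$S_{I,1}=\sum_i\mathbf 1_I(X_i)\zeta_i,\qquad S_{I,2}=\sum_i(\mathbf 1_I\varphi)(X_i)-n'\int_I\varphi\,d\mu,$$
$$S_{I,3}=n'\int_I(g-u^2)\,d\mu=n'\sum_{F\subset I}\mu(F)d_1(F)d_2(F).$$
On $\Omega_2$ the denominator is at least $cn/D$. By (2.1), the stated bound holds with $\chi_J=C(D/n)\sum_{I\subset J}\sum_{k=1}^3|S_{I,k}|$. It remains to prove that $\sum_I\mathbb E^*S_{I,k}^2\le Cn$ for each $k$, the sum being over the windows of all $J\in\mathcal J_D$.

For $k=1$, the summands are martingale differences given $G_1$ and $G_2$. The bound follows from $\mathbb E^*[\zeta_i^2\mathbf 1_A(X_i)]\le C$.

For $k=2$, let $\Gamma(x,x')=\mathbb E^*[\varphi(x)\varphi(x')]$ if $x$ and $x'$ lie in the same window, and $\Gamma(x,x')=0$ otherwise. This kernel is bounded, because $g(x)$ is a product of two independent variables with bounded second moments. Since $\varphi$ is independent of the main block,
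$$\sum_I\mathbb E^*S_{I,2}^2=\sum_{i,j}\Big(\mathbb E\Gamma(X_i,X_j)-\iint\Gamma\,d\mu\,d\mu\Big)\le C\sum_{i,j}\eta_{|i-j|}\le Cn .$$

For $k=3$, independence gives
$$\sum_I\mathbb E^*S_{I,3}^2\le Cn^2\Big(\frac{K_*}m\Big)^2\sum_F\mu(F)^2\le\frac{Cn^2K_*}{m^2}\le Cn.\qquad\square$$

### 4.2 Proof of Theorem 3.2

As before, it suffices to bound the $\mathbb L_2$ risk under $\mathbb P^*$. In this proof $U$, $\bar U$, $V$, $\mathcal C$ and $\Omega_4$ refer to $G_4$, which is independent of all the $\hat\sigma_D^2$. Write
$$\check\sigma_D^2-\sigma^2=\xi_D+R_D,\qquad\text{where }\xi_D=U_{J,K_0}-\bar U_{J,K_0}\text{ on }J.$$

**The remainder.** On $J$,
$$R_D+\rho=\mathcal C_J(V_{J,K_0})-V_{J,K_0}+\bar U_{J,K_0}-P_J.$$
Work on $\Omega_4$. If $J$ has a bad scale, this polynomial has norm at most $C\Delta_J$, by (4.3) and (4.4). Otherwise it equals $\bar U_{J,K_0}-P_J$ by (4.5). In that case $B_{J,K_0}\le\tau_{K_0}$, and its norm is at most
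$$C_1e_J+C_1\min(B_{J,K_0},\tau_{K_0})+\tau_{K_0}^2.$$
Since $\tau_{K_0}^4=o(D/n)$, Lemma 4.2 yields
$$\|R_D\|^2\le C\big(\|\sigma^2-\Pi_D\sigma^2\|^2+M_D\big)+o(D/n).$$
For every $\epsilon>0$, Young's inequality gives
$$M_D=\Big(\frac Dn\Big)^{\frac1{1+4\alpha}}\big(\Lambda n^{1/(4\alpha)}\big)^{\frac{4\alpha}{1+4\alpha}}\le\epsilon\frac Dn+C_\epsilon\Lambda n^{1/(4\alpha)}. \tag{4.8}$$
Now fix $D\in\mathcal D$. The spaces are nested, so on $\Omega_4$,
$$8\|R_{D'}\|^2\le\omega+\frac{D'}n\quad\text{for all }D'\ge D,\qquad\omega=C\big(\|\sigma^2-\Pi_D\sigma^2\|^2+\Lambda n^{1/(4\alpha)}\big). \tag{4.9}$$

**The noise.** Condition on a design of $G_4$ for which the first bound in (4.3) holds. The restrictions of $\xi_{D'}$ to the intervals $J\in\mathcal J_{D'}$ are then independent and centered. By (2.1), $\mathbb E^*\|\xi_{D'}\mathbf 1_J\|^2\le C/m$. Consequently $\mathbb E^*\langle f,\xi_{D'}\rangle^2\le C\|f\|^2/m$ for every fixed $f$.

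With the convention $0/0=0$, put
$$W=\max_{D',D''\in\mathcal D}\frac{|\langle\hat\sigma^2_{D'}-\hat\sigma^2_{D''},\xi_{D'\vee D''}\rangle|}{\|\hat\sigma^2_{D'}-\hat\sigma^2_{D''}\|}.$$
Bounding the maximum of the squares by their sum gives $\mathbb E^*[W^2\mathbf 1_{\Omega_4}]\le C(\ln^2n)/m=o(D/n)$.

**The selection.** Let $\ell_{D'}=\|\hat\sigma^2_{D'}-\sigma^2\|^2$. On $\Omega_4$, for every $D'\in\mathcal D$, (4.9) implies
$$\begin{aligned}|T(D,D')-(\ell_D-\ell_{D'})|&\le2\|\hat\sigma_D^2-\hat\sigma^2_{D'}\|\big(\|R_{D\vee D'}\|+W\big)\\&\le\tfrac12(\ell_D+\ell_{D'})+\omega+\frac{D+D'}n+8W^2 .\end{aligned}$$
Set $H=\frac32\ell_D+\omega+2D/n+8W^2$. The last inequality shows that the criterion in (2.5) is at most $H$ at $D$, hence also at $\hat D$. Since $T$ is antisymmetric, it also gives
$$\tfrac12\ell_{\hat D}-H\le T(\hat D,D)+\frac{\hat D-D}n\le H .$$
Thus $\ell_{\hat D}\le4H$ on $\Omega_4$. Take expectations, bound $\mathbb E^*\ell_D$ as in Theorem 3.1, and use (4.8). Minimizing over $D$ proves (3.2). $\square$

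### 4.3 Proof of Theorem 3.3

Let $\psi$ be a smooth function supported in $(0,1)$, with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]$. For $J\in\mathcal J_D$, let $\psi_J$ be its affine rescaling to $J$. We shall use the bound
$$\mathrm{KL}\big(\mathcal N(y,1-x),\mathcal N(0,1)\big)\le\tfrac12(y^2+x^2),\qquad0\le x\le1/2. \tag{4.10}$$

**Reduction to testing.** Call $(b,\sigma^2)$ *admissible* if it belongs to the experiment and $\|b\|_\infty+\|\sigma^2-1\|_\infty\le1/\ln n$. In (AR), the stationary law is a mixture of the laws $\mathcal N(b(x),\sigma^2(x))$. For admissible pairs it is therefore within $o(1)$ of $\mathcal N(0,1)$ in total variation. We may thus start the chain from $X_1\sim\mathcal N(0,1)$, which changes all probabilities by $o(1)$.

For an admissible pair, in either experiment, the number of design points in the middle half of $J$ stochastically dominates a binomial variable with parameters $n$ and $c/D$. So if $D\le\sqrt n$, then with probability $1-o(1)$,
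$$\|\psi_J^2\|_\bullet^2\ge c/D\quad\text{for all }J\in\mathcal J_D. \tag{4.11}$$

Let $\mathbb P_0$ be the law of the data for $b=0$ and $\sigma=1$. We shall construct variance functions $v_1,\dots,v_L$, with $L\to\infty$, and for each $j$ a prior on $b$. Writing $\mathbb P_j$ for the resulting mixture law of the data, we require that:

- (a) $(b,v_j)$ is admissible with prior probability $1-o(1)$;
- (b) $\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le\frac14\ln L$;
- (c) on (4.11), $\|v_j-v_{j'}\|_\bullet^2\ge\delta$ for $j\ne j'$.

By Fano's inequality (see Tsybakov, 2009, Chapter 2), any rule for guessing $j$ has average error probability at least
$$1-\frac{\max_j\mathrm{KL}(\mathbb P_j,\mathbb P_0)+\ln2}{\ln L}\ge\frac34-o(1).$$
Apply this to the index of the $v_j$ closest to an estimator $\hat f$. By (a) and (c), there is an admissible pair under which $\|\hat f-\sigma^2\|_\bullet^2\ge\delta/4$ with probability at least $3/4-o(1)$. The minimax risk is then at least $\delta/8$ for large $n$.

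In both constructions, $c_0$ is a small positive constant.

**The first term.** Take $b=0$, $D\asymp n^{1/(2\beta+1)}$ and $\tau=c_0D^{-\beta}$. By the Varshamov–Gilbert lemma, there are $L\ge2^{D/8}$ subsets $E_j$ of $\mathcal J_D$ whose pairwise symmetric differences have at least $D/8$ elements. Put $v_j=1-\tau\sum_{J\in E_j}\psi_J^2$.

Then $|v_j|_{\beta,2}\le Cc_0$. The chain rule and (4.10) give $\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le n\tau^2\le Cc_0^2D$. So (a)–(c) hold with $\delta=c\tau^2\asymp n^{-2\beta/(2\beta+1)}$.

**The second term.** We may assume $\alpha\le\alpha^*(\beta)$, since otherwise the first term dominates. Choose powers of two $D$ and $K$, and a number $\tau$, with
$$D\asymp\Big(\frac{n^2}{\ln n}\Big)^{\frac{4\alpha}{8\alpha\beta+2\beta+1}},\qquad K\asymp D^{\frac{2\beta+1}{4\alpha}},\qquad\tau=c_0D^{1/2-\beta}.$$
Then $D\le\sqrt n$ and $K/D\to\infty$. Since $\beta>1/2$, $\tau$ tends to zero at a polynomial rate. Moreover,
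$$\frac\tau DK^{2\alpha}\le Cc_0,\qquad\frac{n^2\tau^2}{DK}\le Cc_0^2\ln n. \tag{4.12}$$

There are $L=D$ hypotheses, indexed by $J\in\mathcal J_D$. With $a=\sqrt\tau\,\psi_J$, set
$$v_J=1-a^2,\qquad b=a\sum_{F\in\mathcal J_K,\ F\subset J}z_F\mathbf 1_F,$$
where the $z_F$ are i.i.d. $\mathcal N(0,1)$. Condition (c) holds with
$$\delta=c\tau^2/D\asymp D^{-2\beta}\asymp(n^{-2}\ln n)^\gamma .$$

*Verification of (a).* By scaling, $|v_J|_{\beta,2}\le C\tau D^{\beta-1/2}=Cc_0$. With probability $1-o(1)$, we have $\sum_Fz_F^2\le2K/D$ and $\max_F|z_F|\le2\sqrt{\ln K}$. On this event, $\|b\|_\infty=o(1/\ln n)$ and $\|b\|^2\le2\tau/D$.

For $0<u\le1/K$, separating the variation of $a$ from the jumps between cells gives
$$\int\big(b(x+u)-b(x)\big)^2dx\le C\tau\Big(\frac{D^2u^2}K+u\Big)\sum_Fz_F^2\le C\frac\tau DKu .$$
Hence, for all $u>0$, by (4.12),
$$w_1(b,u)_2^2\le C\frac\tau D\min(1,Ku)\le C\frac\tau D(Ku)^{2\alpha}\le Cc_0u^{2\alpha}.$$
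This proves (a) for small $c_0$.

*Verification of (b).* All expectations are now under the mixture $\mathbb P_J$. In both experiments, the likelihood is the product of the $\mathcal N(b(X_j),v_J(X_j))$ densities at $Y_j$, times a factor which does not involve the $z_F$. Given the first $i$ observations, the $z_F$ are therefore independent Gaussian variables, with precisions and means
$$\pi_{F,i}=1+\sum_{j\le i:\,X_j\in F}\frac{a^2(X_j)}{v_J(X_j)},\qquad\hat z_{F,i}=\frac1{\pi_{F,i}}\sum_{j\le i:\,X_j\in F}\frac{a(X_j)Y_j}{v_J(X_j)}.$$
Let $n_{F,i}$ be the number of $j\le i$ with $X_j\in F$. Then $1-1/\pi_{F,i}\le2\tau n_{F,i}$. Each $X_j$ has a conditional density at most $1$ given its predecessors. Together with the decomposition of the variance of $z_F$, this gives
$$\mathbb En_{F,i}\le\frac nK,\qquad\mathbb E\hat z_{F,i}^2=1-\mathbb E\frac1{\pi_{F,i}}\le\frac{2\tau n}K. \tag{4.13}$$

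Given $X_i$ and the earlier observations, $Y_i$ has law $\mathcal N(0,1)$ if $X_i\notin J$. If $X_i\in F\subset J$, its law is
$$\mathcal N\Big(a(X_i)\hat z_{F,i-1},\ 1-a^2(X_i)\big(1-1/\pi_{F,i-1}\big)\Big).$$
At a first visit to $F$, this is again $\mathcal N(0,1)$. The chain rule and (4.10) yield
$$\mathrm{KL}(\mathbb P_J,\mathbb P_0)\le\tau\sum_{i=2}^n\sum_{F\subset J}\mathbb E\Big[\mathbf 1_F(X_i)\big(\hat z_{F,i-1}^2+2\tau n_{F,i-1}\big)\Big]. \tag{4.14}$$

In (Reg), $X_i$ is independent of the past. By (4.13), each expectation in (4.14) is at most $C\tau n/K^2$.

In (AR), the event $X_i\in F$ implies $|Y_{i-1}|\le1$, and therefore
$$|\hat z_{F,i-1}|\le|\hat z_{F,i-2}|+2\sqrt\tau\,\mathbf 1_F(X_{i-1}).$$
The right side and $n_{F,i-1}$ are functions of $X_1,\dots,X_{i-1}$. Given these variables, $X_i\in F$ has probability at most $1/K$. So (4.13) again gives the bound $C\tau n/K^2$.

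There are at most $nK/D$ terms in (4.14). By (4.12),
$$\mathrm{KL}(\mathbb P_J,\mathbb P_0)\le C\frac{n^2\tau^2}{DK}\le Cc_0^2\ln n\le\tfrac14\ln D$$
for small $c_0$. This proves (b), and the theorem. $\square$

## References

- Aronow, P.M. and Lopatto, P., 2026. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
- Baraud, Y., 2011. Estimator selection with respect to Hellinger-type risks. Probab. Theory Relat. Fields 151, 353–401.
- Birgé, L., 2006. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. Ann. Inst. H. Poincaré Probab. Statist. 42, 273–325.
- Cai, T.T. and Wang, L., 2008. Adaptive variance function estimation in heteroscedastic nonparametric regression. Ann. Statist. 36, 2025–2054.
- Comte, F. and Rozenholc, Y., 2002. Adaptive estimation of mean and volatility functions in (auto-)regressive models. Stochastic Process. Appl. 97, 111–145.
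- DeVore, R.A. and Lorentz, G.G., 1993. Constructive Approximation. Springer.
- Dobriban, E., Mukherjee, R., Robins, J.M. and Wang, Z., 2026. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.
- Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D., 1996. Density estimation by wavelet thresholding. Ann. Statist. 24, 508–539.
- Fan, J. and Yao, Q., 1998. Efficient estimation of conditional variance functions in stochastic regression. Biometrika 85, 645–660.
- Goldenshluger, A. and Nemirovski, A., 1997. On spatially adaptive estimation of nonparametric regression. Math. Methods Statist. 6, 135–170.
- Hall, P. and Carroll, R.J., 1989. Variance function estimation in regression: the effect of estimating the mean. J. Roy. Statist. Soc. B 51, 3–14.
- Härdle, W. and Tsybakov, A., 1997. Local polynomial estimators of the volatility function in nonparametric autoregression. J. Econometrics 81, 223–242.
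- Hoffmann, M., 1999. On nonparametric estimation in nonlinear AR(1)-models. Statist. Probab. Lett. 44, 29–45.
- Joag-Dev, K. and Proschan, F., 1983. Negative association of random variables with applications. Ann. Statist. 11, 286–295.
- Lepski, O.V., Mammen, E. and Spokoiny, V.G., 1997. Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. Ann. Statist. 25, 929–947.
- Müller, U.U., Schick, A. and Wefelmeyer, W., 2003. Estimating the error variance in nonparametric regression by a covariate-matched U-statistic. Statistics 37, 179–188.
- Newey, W.K. and Robins, J.M., 2018. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
- Shen, Y., Gao, C., Witten, D. and Han, F., 2020. Optimal estimation of variance in nonparametric regression with random design. Ann. Statist. 48, 3589–3618.
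- Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer.
- Wang, L., Brown, L.D., Cai, T.T. and Levine, M., 2008. Effect of mean on variance function estimation in nonparametric regression. Ann. Statist. 36, 646–664.
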